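\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pool}{\operatorname{Pool}}
\newcommand{\St}{\operatorname{State}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Bitwise Invariance of Masked Attention Pooling Has a\\
Sharp Memory Cost: Matching Bounds for One-Pass Kernels}
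\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadek and Yilmaz proved that masked attention pooling is invariant to padding
and permutation in real arithmetic. Rounding destroys this invariance.
Reproducible summation can restore it at the expense of a larger accumulator,
and we determine how large the accumulator must be. Suppose a bag has at most
$2^\ell$ valid rows of dimension $d$ and the output must have accuracy
$2^{-p}$. We give a one-pass kernel whose output bits are independent of
padding, row order, and reduction tree. Apart from one shared header, it
stores at most $\Phi+10$ bits per coordinate, where
\[
\Phi=\ell+p+\sqrt{\ell^2+2\ell p}.
\]
We then prove that every deterministic one-pass kernel with order-invariant
output needs $(1-o(1))\Phi$ bits per coordinate, provided $p\to\infty$ and
$\log(dp)=o(\ell)$. The lower bound assumes nothing about the kernel's
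arithmetic. Without invariance, or with a second pass, $\ell+p+5$ bits per
coordinate suffice. When $p=o(\ell)$, the optimal cost is therefore about
$2\ell$, against $4\ell$ for standard binned accumulators and at most about
$\ell$ for order-dependent kernels. The proofs are on paper and have not been
machine-checked.
\end{abstract}

\section{Introduction}

Attention pooling maps a bag of embeddings to their softmax-weighted
average~\cite{ilse2018}. A bag has no order, but the array holding it does,
and that array usually contains masked padding and is split into blocks for
parallel reduction. A pooling kernel should have three properties:
\begin{enumerate}
\item \textbf{Padding invariance.} The number, position, and contents of
masked rows affect no output bit.
\item \textbf{Permutation invariance.} The order of the rows affects no
output bit.
\item \textbf{Grouping invariance.} The division into blocks, and the order
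in which partial results are merged, affect no output bit.
\end{enumerate}
Sadek and Yilmaz~\cite{sadek2026} prove the real-arithmetic versions of the
first two in Lean. They leave rounding and overflow outside their theorems,
and the restriction is necessary. Take three rows with zero logits and scalar
features $2^{24}$, $1$, and $-2^{24}$. Left-to-right float32 accumulation pools
them to $0$. After the last two rows are exchanged, it returns $1/3$, rounded.

There are known remedies. One can accumulate exactly, with a register as wide
as the exponent range~\cite{neal2015}. One can fix a rounding grid beforehand,
which requires a prior bound or an extra pass~\cite{demmel2013,achanta2026}.
One can specify a correctly rounded result and recompute doubtful
cases~\cite{zhang2026}. For a single pass with a small state, the standard
tool is the binned accumulator~\cite{demmel2015,ahrens2020}. These methods
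leave open how much memory invariance itself requires.

Throughout, $\ell$ and $p$ are positive integers, $n=2^\ell$ bounds the number
of valid rows, $\eps=2^{-p}$ is the accuracy, $\log$ has base $2$, and
\[
L=\ell+p,\qquad \Phi(\ell,p)=\ell+p+\sqrt{\ell^2+2\ell p}.
\]
This paper contributes the following.
\begin{itemize}
\item A finite-precision kernel with all three properties, a worst-case error
bound, and $\Phi+10$ bits of state per coordinate
(Sections~\ref{sec:def} and~\ref{sec:proofs}).
\item A lower bound with the same leading term for every deterministic
one-pass kernel that has the second property (Section~\ref{sec:lower}).
\item A separation: the square-root term disappears if either invariance or
the single pass is given up (Proposition~\ref{prop:relax}).
\end{itemize}
The kernel refines binned summation in two ways. It tracks the total mass of
the bag instead of the largest term, and it staggers the bin boundaries across
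coordinates. The lower bound is the main result. It shows that any invariant
kernel must discard information in discrete steps, and that each step costs
as much memory as a bin does.

\section{Background}

\paragraph{Masked attention pooling.}
A row consists of a feature $x_i\in\R^d$, a logit $s_i$, and a mask bit. Masked
rows may hold any bit pattern, including \texttt{NaN}. Valid rows hold finite
numbers from fixed binary floating-point formats. Let $R\ge2$ be such that
$|s_i|\le R$ and every nonzero feature entry has magnitude in $[2^{-R},2^R]$.
A \emph{bag} is a multiset of valid rows, and $B+B'$ is the multiset union.
Sums over $i$ run over valid rows. As in~\cite{sadek2026}, the empty bag pools
to $0$, and otherwise
\[
\Pool(B)=\sum_i\alpha_ix_i,\qquad \alpha_i=\frac{e^{s_i}}{\sum_ke^{s_k}}.
\]

\paragraph{One-pass kernels.}
A \emph{one-pass kernel with $S$ bits} starts in a fixed state and reads the
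rows one at a time. After any given number of rows it is in one of at most
$2^S$ states. Its update and output maps are arbitrary deterministic functions
and may depend on the number of rows read. It is \emph{$\eps$-accurate} if, on
every input with between $1$ and $n$ valid rows,
\begin{equation}\label{eq:acc}
\norm{\text{output}-\Pool(B)}_\infty\le\eps\sum_i\alpha_i\norm{x_i}_\infty .
\end{equation}
It is \emph{order-invariant} if permuting such an input never changes the
output. Its internal state may still depend on the order.

\paragraph{Binned summation.}
For $u\ge0$ and integers $a$ and $W\ge1$, put
\[
[u]_a=2^a\floor{u/2^a},\qquad \dig_{a,W}(u)=\floor{u/2^a}\bmod 2^W .
\]
Then $[u]_a=\sum_{k\ge0}2^{a+kW}\dig_{a+kW,W}(u)$. A binned
accumulator~\cite{demmel2015,ahrens2020} sums each digit position in a separate
counter and keeps only the leading counters. It never carries between
counters, so discarding one leaves no trace in the others. We use the
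following two-bin version for scalars. Set
\[
P=\ell+p+3,\qquad \xi=n2^{-P}=\eps/8 .
\]
Given at most $n$ numbers $u_i\ge0$, not all zero, let
$M=\floor{\log\max_iu_i}$ and $a=P(\floor{M/P}-1)$, so that $a+P\le M<a+2P$.
Their \emph{summary} is
\[
\Bigl(M,\ \sum_i\dig_{a,P}(u_i),\ \sum_i\dig_{a+P,P}(u_i)\Bigr).
\]
It determines the \emph{estimate} $\widetilde U=\sum_i[u_i]_a$ of
$U=\sum_iu_i$. An empty or all-zero collection has a special summary with
estimate $0$.

\section{Masked attention pooling in finite precision}\label{sec:def}

Fix a deterministic routine that maps a logit $s$ to a dyadic rational $w(s)$
with $|w(s)-e^s|\le\xi e^s$. Returning a significand and a separate integer
exponent, as in~\cite{dukhan2020}, avoids overflow without reference to any
other row. For a valid row define, exactly,
\[
w_i=w(s_i),\qquad y_i=w_i\norm{x_i}_\infty,\qquad
\tau_{ij}=\tfrac12(y_i+w_ix_{ij})\in[0,y_i].
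\]
Let $W=\lceil\sqrt{\ell^2+2\ell p}\,\rceil$ and number the coordinates
$0,\dots,d-1$. For $k\in\Z$, \emph{bin $k$} belongs to coordinate $k\bmod d$ and
starts at bit position $a_k=\floor{kW/d}$. Since $a_{k+d}=a_k+W$, the bins of
each coordinate partition the bit positions into blocks of width $W$.

\begin{definition}[Staggered pooling]\label{def:pool}
For a bag $B$ with at most $n$ rows, $\St(B)$ begins with a \emph{header}: the
summaries of $(w_i)$ and of $(y_i)$, with estimates $\widetilde Z$ and
$\widetilde Y$. If $\widetilde Y=0$, nothing else is stored and the output is
$0$. Otherwise let $z=\floor{\log\widetilde Y}$ and
\[
C_k(B)=\sum_i\dig_{a_k,W}(\tau_{i,\,k\bmod d}).
\]
The state stores $C_k(B)$ for exactly those $k$ with $z-P-W<a_k\le z+1$.
Let $\widetilde T_j$ be the sum of $2^{a_k}C_k(B)$ over the stored bins of
coordinate $j$. Coordinate $j$ of the output is
\[
(2\widetilde T_j-\widetilde Y)/\widetilde Z .
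\]
\end{definition}

The kernel maps each masked row to $\St(\emptyset)$ without reading its
contents, maps each valid row to the state of a one-row bag, and merges states
as in Theorem~\ref{thm:inv} below. The output is rational. Converting it to a
floating-point format by any fixed rule preserves invariance and adds one
rounding error.

Table~\ref{tab:compare} compares the costs. Its entry for aligned bins refers
to the usual layout of $K$ bins of width $W'$, each with $\ell$ carry bits.
The largest term may lie at the bottom of the top bin, so accuracy requires
$(K-1)W'\ge L$, up to an additive constant. This gives
$K(W'+\ell)\ge L+\ell+2\sqrt{\ell L}$.

\begin{table}[t]
\centering\small
\caption{Leading terms of the state size per coordinate. The last row holds
under the hypotheses of Corollary~\ref{cor:opt}.}
\label{tab:compare}
\begin{tabular}{@{}lccl@{}}
\toprule
Method & Passes & Invariant & Bits per coordinate\\
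\midrule
Running rescaling (Proposition~\ref{prop:relax}) & 1 & no & $\ell+p$\\
Pre-rounding (Proposition~\ref{prop:relax}) & 2 & yes & $\ell+p$\\
Exact accumulation & 1 & yes & $\ell+p+\Theta(R)$\\
Aligned bins & 1 & yes & $2\ell+p+2\sqrt{\ell^2+\ell p}$ or more\\
Definition~\ref{def:pool} & 1 & yes & $\ell+p+\sqrt{\ell^2+2\ell p}$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & 1 & yes & $\ell+p+\sqrt{\ell^2+2\ell p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theorems}\label{sec:proofs}

The results of this section hold for all $\ell,p,d\ge1$. Every collection,
including a union, has at most $n$ members. Masked rows do not count toward
this limit.

\begin{lemma}[Summaries]\label{lem:summary}
The estimate satisfies $(1-\xi)U\le\widetilde U\le U$ and does not decrease
when the collection is enlarged. The summaries of two collections determine
the summary of their union.
\end{lemma}

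\begin{proof}
The all-zero cases are immediate. Truncation loses at most
$n2^a\le\xi2^M\le\xi U$ in total. If an enlargement leaves $M$ unchanged, it
only adds nonnegative terms to $\widetilde U$. If it raises $M$ to $M'$, some
new term is at least $2^{M'}$, so the new estimate is at least
$U+2^{M'}-\xi2^{M'}\ge\widetilde U$. Finally, a union has the larger of the two
values of $M$. For either part, each of the union's two bins is a bin of that
part or lies above both of its bins. In the latter case the part contributes
zero.
\end{proof}

Write $Y=\sum_iy_i$. When $Y>0$, the lemma gives
\begin{equation}\label{eq:z}
2^z\le Y<2^{z+2},\qquad\text{and hence}\qquad
2^{a_k}C_k(B)\le Y<2^{z+2}\quad\text{for all }k.
\end{equation}

\begin{theorem}[Bitwise invariance]\label{thm:inv}
$\St(B+B')$ can be computed from $\St(B)$ and $\St(B')$. The resulting kernel
is invariant to padding, permutation, and grouping, and it returns $0$ on an
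all-masked input.
\end{theorem}

\begin{proof}
Merge the headers by Lemma~\ref{lem:summary}. This determines which bins the
union stores. As $C_k(B+B')=C_k(B)+C_k(B')$, it suffices by symmetry to recover
$C_k(B)$ for each such bin. If $\widetilde Y(B)=0$, it is zero. Otherwise
monotonicity gives $z(B+B')\ge z(B)$, so $a_k>z(B)-P-W$. Either $C_k(B)$ is
stored, or $a_k\ge z(B)+2$ and $C_k(B)=0$ by~\eqref{eq:z}.

By induction, each node of any reduction tree holds the state of the bag of
valid rows below it. The root therefore depends only on the multiset of valid
rows. If that multiset is empty, $\widetilde Y=0$.
\end{proof}

\begin{theorem}[Accuracy and size]\label{thm:upper}
Staggered pooling is $\eps$-accurate, and its state fits in
\[
d\bigl(\Phi(\ell,p)+10\bigr)+O(L+\log R)\quad\text{bits}.
\]
\end{theorem}

\begin{proof}
If $Y=0$, all features vanish and both claims are clear. Assume $Y>0$.

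\emph{Accuracy.} The lowest stored bin of coordinate $j$ starts at some
$a\le z-P$, and the bins above the stored ones are zero. Hence
$\widetilde T_j=\sum_i[\tau_{ij}]_a$. With $T_j=\sum_i\tau_{ij}$,
\begin{equation}\label{eq:T}
0\le T_j-\widetilde T_j\le n2^{z-P}\le\xi Y .
\end{equation}
Put $Z=\sum_ie^{s_i}$, $X_j=\sum_ie^{s_i}x_{ij}$, and
$\bar X=\sum_ie^{s_i}\norm{x_i}_\infty$. The number $2T_j-Y=\sum_iw_ix_{ij}$ is
within $\xi\bar X$ of $X_j$. By~\eqref{eq:T} and Lemma~\ref{lem:summary}, it is
within $2\xi Y\le2\xi(1+\xi)\bar X$ of $2\widetilde T_j-\widetilde Y$. The
computed numerator thus has error at most $4\xi\bar X$. Also
$|\widetilde Z-Z|\le2\xi Z$ and $|X_j|\le\bar X$. The error of the quotient is
at most
\[
\frac{4\xi\bar X}{\widetilde Z}+\frac{|X_j|\,|Z-\widetilde Z|}{Z\widetilde Z}
\le\frac{6\xi}{1-2\xi}\cdot\frac{\bar X}{Z}\le\eps\,\frac{\bar X}{Z},
\]
which is~\eqref{eq:acc}.

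\emph{Size.} The header takes $O(L+\log R)$ bits. For a stored bin let
$u_k=z+2-a_k\in\{1,\dots,P+W+1\}$. We have $C_k<2^{\ell+W}$, and $C_k<2^{u_k}$
by~\eqref{eq:z}. Give $C_k$ a field of $\min(u_k,\ell+W)$ bits. These widths are
determined by the header. Any $N$ consecutive integers contain $a_k$ for at
most $Nd/W+1$ indices $k$. Counting, for each $u$, the fields of width at least
$u$ bounds the total width by
\[
\sum_{u=1}^{\ell+W}\Bigl((P+W+2-u)\frac dW+1\Bigr)
=d\,\frac{\ell+W}{W}\Bigl(\frac{\ell+W}{2}+p+\frac92\Bigr)+\ell+W .
\]
Let $\omega=\sqrt{\ell^2+2\ell p}$, so that $\ell\le\omega\le W<\omega+1$ and
$W\le L$. The coefficient of $d$ is
\[
\ell+p+\frac W2+\frac{\omega^2}{2W}+\frac92\cdot\frac{\ell+W}{W}
\le\ell+p+\omega+\frac12+9 .\qedhere
\]
\end{proof}

For comparison we record what online rescaling~\cite{milakov2018} and
pre-rounding~\cite{demmel2013} cost in the same model.

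\begin{proposition}[Dropping one requirement]\label{prop:relax}
A state of $d(L+5)+O(L+\log R)$ bits suffices for $\eps$-accuracy in one pass
without invariance, and also in two passes with invariance.
\end{proposition}

\begin{proof}
Keep the header and, once $\widetilde Y>0$, one multiple of $2^{z-P}$ in
$[0,2^{z+2})$ per coordinate. This takes $P+2=L+5$ bits per coordinate. In one
pass, update the header, add $\tau_{ij}$, and round down to the current grid.
Since $z$ never decreases, \eqref{eq:T} holds at the end. In two passes,
compute the header first and then $\sum_i[\tau_{ij}]_{z-P}$, which depends only
on the bag and also satisfies~\eqref{eq:T}. The accuracy proof above applies
to both.
\end{proof}

\begin{corollary}[Masked encoders]\label{cor:enc}
Consider a network built from shared deterministic row-wise maps and masked
attention layers. Suppose each logit is a deterministic function of the query
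row and key row alone, each attention output is computed by
Definition~\ref{def:pool} and rounded by a fixed rule, and the values and logits
of valid rows remain finite. Then the outputs at valid rows are bitwise
independent of padding and bitwise equivariant under permutations.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:inv}, each layer's output at a valid row is a function of
that row and the multiset of valid rows. This property is preserved by
composition.
\end{proof}

\section{From one kernel to all invariant kernels}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $h$ be a
positive integer with $h^3\log(dL)\le\ell$. Every order-invariant,
$\eps$-accurate one-pass kernel has
\[
S\ge\bigl(1-c_0/h-c_0\eps^2\bigr)\,d\,\Phi(\ell,p).
\]
This holds even if no row is masked, all features lie in $\{-1,0,1\}^d$, and
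all logits are integers in $[1,hL]$.
\end{theorem}

We feed the kernel bags of geometrically increasing mass. Bags that it
confuses yield linear relations, which span an increasing chain of subspaces.
Accuracy limits what these subspaces can contain
(Lemmas~\ref{lem:span} and~\ref{lem:recent}). Each subspace gives a lower bound
on $S$ (Lemma~\ref{lem:count}), and averaging along the chain produces $\Phi$
(Lemma~\ref{lem:charge}).

\paragraph{Parameters.}
By enlarging $c_0$, we may assume that $h$ exceeds a large absolute constant
and that $\gamma=6\eps+1/h$ is less than $1$. Let $J$ be the power of two with
$d\le J<2d$, and set
\begin{gather*}
\sigma=\Bigl\lfloor\frac{\ln n}{h+1}\Bigr\rfloor,\qquad
\theta=e^\sigma,\qquad \delta=\log\theta,\qquad q=\floor{p/\delta},\\
A=h+q,\qquad m=hA,\qquad D=mJ .
\end{gather*}
Then $\ell/(h+1)-2\le\delta\le\ell/(h+1)$, so $A\delta\le L$ and
$\delta\ge\ell/(2h)\ge\frac12h^2\log(dL)$. It follows that $m\le hL/\delta\le L$,
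that $D\le2dL$, and that $\theta\ge(dL)^{h^2/2}$. In particular,
\begin{equation}\label{eq:par}
\theta\ge40hD^3,\qquad \eps\theta^A\le\theta^h\le n/\theta,\qquad m\sigma\le hL .
\end{equation}

\paragraph{Equivalent bags.}
By order invariance, the output is a function of the bag. For bags of equal
size at most $n$, write $B\equiv B'$ if $B+B''$ and $B'+B''$ have the same output
whenever $|B|+|B''|\le n$. This is an equivalence relation, and adding a common
bag preserves it within the size limit. If some orderings of $B$ and $B'$ reach
the same state, then $B\equiv B'$. Bags of any one size therefore fall into at
most $2^S$ classes.

\paragraph{Test bags.}
Let $G$ consist of $d$ rows of a $J\times J$ Sylvester--Hadamard matrix, and let
$f_1,\dots,f_J\in\{\pm1\}^d$ be the columns of $G$. Since $GG^\top=JI$, we have
$\norm{Gy}_2\le\sqrt J\norm{y}_2$, with equality on the row space of $G$.

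View $v\in\R^D$ as $m$ blocks $v_1,\dots,v_m\in\R^J$. From here on, $i$ indexes
these blocks, which we call \emph{levels}. Inequalities, floors, and absolute
values of vectors are entrywise. Define
\[
\val(v)=\sum_i\theta^iGv_i,\qquad \mass(v)=\sum_i\theta^i\norm{v_i}_1 .
\]
For integer vectors $0\le c\le\kappa$, the bag $B(\kappa,c)$ contains, for every
$(i,k)$, exactly $\kappa_{ik}$ rows with logit $i\sigma$. Of these, $c_{ik}$ have
feature $f_k$ and the rest have feature $0$. The bag has size $\norm\kappa_1$ and
pools to $\val(c)/\mass(\kappa)$, and
$B(\kappa,c)+B(\kappa',c')=B(\kappa+\kappa',c+c')$. Accuracy gives
\begin{equation}\label{eq:close}
B(\kappa,c)\equiv B(\kappa,c')\quad\Longrightarrow\quad
\norm{\val(c-c')}_\infty\le2\eps\mass(\kappa).
\end{equation}

For each \emph{stage} $t\in\{1,\dots,m\}$ let
$\kappa^t_{ik}=\floor{\theta^{\min(t-i,h)}}$. This vector is nondecreasing in
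$t$, vanishes on levels above $t$, and satisfies
\begin{equation}\label{eq:kappa}
\norm{\kappa^t}_1\le D\theta^h\le n,\qquad \mass(\kappa^t)\le D\theta^t .
\end{equation}
A \emph{relation of stage $t$} is a difference $c-c'$ with
$B(\kappa^t,c)\equiv B(\kappa^t,c')$. Its negative is also such a relation. Let
$V_t$ be the real span of all relations of stages at most $t$, and let
$V_0=\{0\}$.

The first lemma extends~\eqref{eq:close} to this span. It uses the fact that
an invariant kernel, having confused two bags once, confuses them wherever
they occur inside a larger bag.

\begin{lemma}[Relations can be repeated]\label{lem:span}
Every $v\in V_t$ satisfies
\[
\norm{\val(v)}_\infty\le2\eps\mass(v)+20\eps D^2\theta^t\norm v_1/n .
\]
\end{lemma}

\begin{proof}
By homogeneity assume $\norm v_1=n/2$. Write $v=\sum_j\lambda_j\rho^j$ using at
most $D$ relations $\rho^j$ of stages at most $t$. Each has
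$|\rho^j|\le\kappa^t$. Let $s$ run from $0$ to $1$ in steps so small that each
$s\lambda_j$ changes by at most $1/2$ per step. After each step, update the
integers $n_j$, one at a time, to the nearest integers to $s\lambda_j$. The
points $y=\sum_jn_j\rho^j$ form a walk from $0$ whose moves are relations. At
every point there is an $s\in[0,1]$ with $|n_j-s\lambda_j|\le1$ for all $j$, and
so $|y-sv|\le D\kappa^t$.

Let $v^-=\max(-v,0)$ and put
\[
c^0=\floor{v^-}+(D+1)\kappa^t,\qquad \kappa^*=\floor{|v|}+(2D+2)\kappa^t .
\]
Since $y$ is integral, $\kappa^t\le c^0+y\le\kappa^*-\kappa^t$ throughout the
walk. Also $\norm{\kappa^*}_1\le n/2+4D^2\theta^h\le n$ by~\eqref{eq:par}.

Consider a move from $y$ to $y+c-c'$, where
$B(\kappa^{t'},c)\equiv B(\kappa^{t'},c')$ and $t'\le t$. The preceding bounds
show that $B''=B(\kappa^*-\kappa^{t'},\,c^0+y-c')$ is well defined. Hence
\[
B(\kappa^*,c^0+y)=B(\kappa^{t'},c')+B''\equiv B(\kappa^{t'},c)+B''
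=B(\kappa^*,c^0+y+c-c').
\]
By transitivity, \eqref{eq:close}, and~\eqref{eq:kappa}, the endpoint $y$ has
$\norm{\val(y)}_\infty\le2\eps(\mass(v)+4D^2\theta^t)$. The remainder $v-y$ is a
combination of at most $D$ relations with coefficients in $[-1,1]$, so
$\norm{\val(v-y)}_\infty\le2\eps D^2\theta^t$. Add the two bounds.
\end{proof}

\paragraph{Two dimension counts.}
Let $F_i$ be the space of vectors supported on levels at most $i$, with
$F_0=\{0\}$. On $F_i$ consider the quadratic form
\[
Q_i(v)=(\theta/4)^2\norm{v_i}_2^2-\norm{v_{<i}}_2^2,
\qquad v_{<i}=(v_1,\dots,v_{i-1}).
\]
For a subspace $V\subseteq\R^D$ define
\begin{align*}
b_i(V)&=J-\dim\{v_i:v\in V\cap F_i\},\\
r_i(V)&=J-\max\{\dim U:U\subseteq V\cap F_i\text{ is a subspace on which $Q_i$
is positive definite}\}.
\end{align*}
The map $v\mapsto v_i$ is injective on any such $U$, so both numbers are
nonnegative. Informally, $b_i$ counts the directions at level $i$ that cannot be
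exchanged for rows at lower levels. The number $r_i$ also counts directions for
which such an exchange needs many more rows than it replaces.

\begin{lemma}[Recent levels are retained]\label{lem:recent}
If $t\le i+A-1$, then $r_i(V_t)\ge(1-\gamma^2)d$.
\end{lemma}

\begin{proof}
Take $U$ attaining the maximum in the definition of $r_i(V_t)$. Let $U'$ consist
of those $v\in U$ for which $v_i$ lies in the row space of $G$. Then
$\dim U'\ge\dim U-(J-d)=d-r_i(V_t)$.

Scale a nonzero $v\in U'$ so that $\norm{v_i}_2=1$. Then
$\norm{v_{<i}}_2<\theta/4$, which gives $\norm v_1\le\sqrt D\,\theta$ and
\[
\sum_{i'<i}\theta^{i'}\norm{v_{i'}}_2\le\frac\theta4\cdot\frac{\theta^i}{\theta-1}
\le\frac{\theta^i}2 .
\]
Thus $\norm{\val(v)}_2\ge\frac12\sqrt J\theta^i$ and
$\mass(v)\le\frac32\sqrt J\theta^i$. Lemma~\ref{lem:span} and~\eqref{eq:par}
yield
\[
\norm{\val(v)}_\infty
\le\theta^i\Bigl(3\eps\sqrt J+20D^{5/2}\frac{\eps\theta^A}{n}\Bigr)
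\le\theta^i\Bigl(3\eps\sqrt J+\frac1{2h}\Bigr)
\le\gamma\norm{\val(v)}_2 .
\]
So $\val$ maps $U'$ injectively onto a subspace of $\R^d$ on which
$\norm\cdot_\infty\le\gamma\norm\cdot_2$. Let $\Pi$ be the orthogonal projection
onto that subspace. Each standard basis vector $e_j$ satisfies
$\norm{\Pi e_j}_2^2=(\Pi e_j)_j\le\gamma\norm{\Pi e_j}_2$. Therefore
$\dim U'=\sum_j\norm{\Pi e_j}_2^2\le\gamma^2d$.
\end{proof}

\begin{lemma}[Counting states]\label{lem:count}
For every stage $t$ we have $S\ge\delta K_t-D\log(9D)$, where
\[
K_t=\sum_{i\le t}\min(t-i,h-1)\,b_i(V_t)+\sum_{i\le t-h}r_i(V_t).
\]
\end{lemma}

\begin{proof}
For $i\le t$ let $N_i=\floor{\theta^{\min(t-i,h)}}$ and
\[
\Delta_i=\{v_i:v\in V_t\cap F_i\cap\Z^D,\ |v|\le\kappa^t\}.
\]
This set is symmetric and contains $0$. Greedy selection gives a set
$\Omega_i\subseteq\{0,\dots,N_i\}^J$ of size at least $(N_i+1)^J/|\Delta_i|$ in
which no two distinct points differ by an element of $\Delta_i$. The bags
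$B(\kappa^t,c)$ with $c_i\in\Omega_i$ for all $i\le t$ are pairwise inequivalent.
Indeed, if $c\ne c'$ gave equivalent bags, the highest level at which they
differ would have $c_i-c'_i\in\Delta_i$. Hence $S\ge\sum_{i\le t}\log|\Omega_i|$.

Fix $i$ and abbreviate $N=N_i$, $b=b_i(V_t)$, and $r=r_i(V_t)$. The set
$\Delta_i$ lies in the space $E=\{v_i:v\in V_t\cap F_i\}$ of dimension $k=J-b$.
Some $k$ coordinates determine a point of $E$, so $|\Delta_i|\le(2N+1)^k$. For
$t-i<h$ this gives
\[
\log|\Omega_i|\ge\delta(t-i)b-J .
\]

Now let $t-i\ge h$, so that $\kappa^t$ equals $N$ on all levels up to $i$. For
$y\in E$, let $\hat y$ be the vector of least Euclidean norm in $V_t\cap F_i$
with $\hat y_i=y$. The map $y\mapsto\hat y$ is linear. Diagonalize the quadratic
form $\nu(y)=\norm{\hat y_{<i}}_2^2$ in an orthonormal basis of $E$. The
eigenvectors with eigenvalue below $(\theta/4)^2$ lift to a subspace on which
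$Q_i$ is positive definite. There are thus at most $J-r$ of them, and at least
$k-(J-r)=r-b$ others.

Every $y\in\Delta_i$ has $\norm y_2^2\le DN^2$ and $\nu(y)\le DN^2$. Its
coordinates in the eigenbasis are therefore at most $\sqrt DN$ in absolute
value, and at most $4\sqrt DN/\theta$ along those other eigenvectors. Cover
this box by half-open cubes of side $D^{-1/2}$. Two points in one cube are at
distance less than $1$, so a cube contains at most one point of $\Z^J$. Each
long axis needs at most $2DN+1\le9DN$ intervals, and each short axis at most
$8DN/\theta+1\le9DN/\theta$. Hence $|\Delta_i|\le(9DN)^k\theta^{-(r-b)}$. As
$N+1\ge\theta^h$,
\[
\log|\Omega_i|\ge\delta\bigl((h-1)b+r\bigr)-J\log(9D).
\]
Summing over the at most $m$ levels proves the lemma.
\end{proof}

\begin{lemma}[The cost of forgetting]\label{lem:charge}
Let $\phi=\Phi(h-2,q)-\frac12$. Then
\[
\sum_{t=1}^mK_t\ge(m-3A)(1-\gamma^2)\,d\,\phi .
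\]
\end{lemma}

\begin{proof}
Refine $V_0\subseteq\dots\subseteq V_m$ into \emph{steps} $V\subset V'$ that
raise the dimension by one. A step between $V_{t-1}$ and $V_t$ has stage $t$.
Its \emph{base} is the least $i_0$ with $V'\cap F_{i_0}\ne V\cap F_{i_0}$. The step
raises $\dim(V\cap F_i)$ by one for $i\ge i_0$ and leaves $V\cap F_i$ unchanged
for $i<i_0$. Since
\[
b_i(V)=J-\dim(V\cap F_i)+\dim(V\cap F_{i-1}),
\]
it lowers $b_{i_0}$ by one and changes no other $b_i$. It leaves $r_i$ unchanged
for $i<i_0$. For $i\ge i_0$ it lowers $r_i$ by zero or one, because intersecting
a subspace of $V'$ with $V$ loses at most one dimension.

Say that a step of stage $t$ \emph{hits} level $i$ if it lowers $r_i$ and
$t-i\ge A$. For all $t$ and $i$,
\begin{align*}
b_i(V_t)&\ge\#\{\text{steps of stage greater than $t$ with base }i\},\\
r_i(V_t)&\ge\#\{\text{steps of stage greater than $t$ that hit }i\}+r_i(V_m).
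\end{align*}
Substituting into $\sum_tK_t$ assigns a nonnegative contribution to each step
and to each term $r_i(V_m)$.

Consider a step of stage $t$ and base $i_0$ that hits $k\ge1$ levels. The values
of $t-i$ at those levels are distinct integers, each at least $A$. A hit on
level $i$ is counted at the stages $i+h,\dots,t-1$, so the hits contribute at
least
\[
\sum_{j=0}^{k-1}(A+j-h)=kq+\frac{k(k-1)}2 .
\]
All hit levels are at least $i_0$, so $t-i_0\ge A+k-1$. The base is counted at
the stages $i_0,\dots,t-1$. With $g=h-2$, it contributes at least
\[
\sum_{j=0}^{A+k-2}\min(j,h-1)=(h-1)\Bigl(\frac h2-1+q+k\Bigr)
\ge g\Bigl(\frac g2+q+k\Bigr).
\]
By the arithmetic--geometric mean inequality, the step contributes at least
\begin{equation}\label{eq:amgm}
k\Bigl(g+q-\frac12+\frac k2+\frac{g^2+2gq}{2k}\Bigr)\ge k\phi ,
\end{equation}
that is, at least $\phi$ per hit.

Finally let $i\le m-3A$. The term $r_i(V_m)$ is counted
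$m-i-h+1\ge2A\ge\phi$ times. The number of hits on level $i$, plus $r_i(V_m)$,
equals $r_i(V_{i+A-1})$. By Lemma~\ref{lem:recent}, each of these $m-3A$ levels
therefore accounts for at least $(1-\gamma^2)d\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Average Lemma~\ref{lem:count} over the $m=hA$ stages and apply
Lemma~\ref{lem:charge}:
\[
S\ge(1-3/h)(1-\gamma^2)\,d\,\delta\phi-D\log(9D).
\]
As a function of two nonnegative reals, $\Phi$ is increasing, homogeneous of
degree one, and $2$-Lipschitz in its second argument. We have
$(h-2)\delta\ge(1-O(1/h))\ell$, $\;0\le p-q\delta\le\delta$, and
$\delta\le\ell/h$. Hence
\[
\delta\phi=\Phi\bigl((h-2)\delta,\,q\delta\bigr)-\delta/2
\ge(1-O(1/h))\,\Phi(\ell,p).
\]
Next, $\gamma^2\le72\eps^2+2/h^2$. Lastly, $\log(9D)\le\log(18dL)\le6\log(dL)$
and $D\le2dhL/\delta$, so
\[
D\log(9D)\le\frac{12\,dhL\log(dL)}{\frac12h^2\log(dL)}=\frac{24\,dL}{h}
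\le\frac{24}{h}\,d\,\Phi(\ell,p).\qedhere
\]
\end{proof}

\begin{corollary}[Optimal state size]\label{cor:opt}
Let $d,p,\ell\to\infty$ with $\log(dp)=o(\ell)$ and $\log R=o(dL)$. Suppose the
feature format contains $0$ and $\pm1$, and the logit format contains the
integers $1,\dots,L^2$. The least state size of an order-invariant,
$\eps$-accurate one-pass kernel is
\[
(1+o(1))\,d\,\Bigl(\ell+p+\sqrt{\ell^2+2\ell p}\Bigr).
\]
The same holds if padding and grouping invariance are also required. If
$p=o(\ell)$, this is at least $2-o(1)$ times the least size without invariance.
\end{corollary}

\begin{proof}
Take $h=\floor{(\ell/\log(dL))^{1/3}}$, which tends to infinity and is at most
$L$. Combine Theorems~\ref{thm:inv}, \ref{thm:upper}, and~\ref{thm:lower} with
Proposition~\ref{prop:relax}.
\end{proof}

\section{A worked example}

Take $\ell=16$ and $p=24$, so that $P=43$, $W=32$, and $\Phi=72$. On the
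three-row bag of the introduction, with $w(0)=1$, we get $\widetilde Z=3$,
$\widetilde Y=2^{25}+1$, and $z=25$. The lowest stored bin starts at position
$-32$, so $\widetilde T_0=2^{24}+1$. The output is $1/3$ in all six orders and
with any padding.

For $d=512$, exactly $16$ bins start at each bit position. The counters occupy
\[
16\sum_{u=1}^{76}\min(u,48)=40{,}320
\]
bits, or $78.75$ per coordinate. The header adds $236$ bits and two exponents.
The best aligned layout with $(K-1)W'\ge43$ has $K=3$ and $W'=22$, and takes
$114$ bits per coordinate. The order-dependent kernel of
Proposition~\ref{prop:relax} takes $45$.

\section{Scope and limitations}

\paragraph{Range of the lower bound.}
Theorems~\ref{thm:inv} and~\ref{thm:upper} hold for all parameters.
Theorem~\ref{thm:lower} is informative only when $h$ is large and $\eps$ is
small, and it gives nothing at the sizes of the worked example. We do not
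determine the leading constant for fixed $d$, where the header matters, or for
$d$ polynomial in $n$. When $p$ is much larger than $\ell$, the square-root term
is of lower order and may be hidden by the error term.

\paragraph{Cost model.}
We count the state kept between rows. Scratch space for converting a row,
merging, and dividing is not counted. The counters are integers of varying
width, and we make no claim about speed. The lower bound does not address
randomized kernels that may fail.

\paragraph{Meaning of accuracy.}
Bound~\eqref{eq:acc} is relative to the weighted mean of the feature norms. It
does not give small relative error in a coordinate that is tiny or subject to
cancellation.

\paragraph{Formalization.}
Unlike the results of~\cite{sadek2026}, ours have not been checked in Lean or
linked to a traced program.

\section{Related work}

Sadek and Yilmaz~\cite{sadek2026} supply the specification and its invariances
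over the reals. Park, Park, and Hwang~\cite{park2026} study how floating-point
arithmetic changes the symmetries and expressive power of transformers. Online
softmax~\cite{milakov2018} has a merge operation that is associative before
rounding.

Order-independent binning is due to Demmel and Nguyen~\cite{demmel2015} and was
developed further by Ahrens, Demmel, and Nguyen~\cite{ahrens2020}. Our kernel
uses their mechanism, together with the extended exponents of Dukhan and
Ablavatski~\cite{dukhan2020}. Bitwise reproducible attention is also known.
FoldAttention~\cite{achanta2026} sums gradients on an integer grid declared
before the reduction. Certunda~\cite{zhang2026} obtains tiling-independent
attention from an integer base-$2$ running maximum and certified rounding,
with recomputation when a certificate fails. What we add is the smaller
one-pass state and the proof that its leading term is optimal.

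The closest lower bound we know is Wang's~\cite[Theorem~1.7]{wang2024}: for
$n\ge3d$, deterministically estimating $d$ parallel counts to within $n/3$ takes
$\Omega(d\log n)$ bits. This applies to pooling with equal logits. It holds for
order-dependent algorithms as well, so it cannot separate the two classes.
Feldman et al.~\cite{feldman} showed that deterministic streaming computations
of symmetric functions can be made mergeable.

Several tools in Section~\ref{sec:lower} are borrowed. The equivalence of bags
is that of Myhill and Nerode. Turning state collisions into linear relations
follows Ganguly~\cite{ganguly} and Li, Nguyen, and Woodruff~\cite{li2014}, who
treat streams with deletions. Our streams have bounded length and no deletions,
which is why Lemma~\ref{lem:span} is needed. The trace bound in
Lemma~\ref{lem:recent} is standard, and assigning a base to each step is the
pairing used in persistent homology~\cite{elz2002}.

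\section{Conclusion}

Masked attention pooling can keep its padding and permutation invariance bit
for bit in a single pass. In the range of Corollary~\ref{cor:opt}, doing so
takes $\ell+p+\sqrt{\ell^2+2\ell p}$ bits per coordinate to leading order. The
two bounds meet because they solve the same optimization: the number of levels
$k$ forgotten in one step in~\eqref{eq:amgm} plays the role of the bin width
$W$. The optimal constant for fixed or very large $d$, randomized kernels, and
a machine-checked implementation remain open.

\end{document}
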